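# Rooted-Triple Pseudo-likelihood Posteriors Are Asymptotically Overconfident on Every Binary Species Tree with at Least Four Taxa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference of species trees under the multispecies coalescent becomes much cheaper when the likelihood of a gene tree is replaced by the product of the likelihoods of its rooted triples. In simulations, the resulting credible intervals for branch lengths cover too rarely, yet general theory allows an error of either sign. We ask whether the pseudo-posterior is conservative on any species tree. For error-free rooted gene tree topologies, one sample per species, and binary species trees with at least four taxa and positive internal branch lengths, the answer is no. We prove three results. First, the Fisher information of a gene tree topology is strictly smaller, in every direction, than the sum of the Fisher informations of its triples. Second, under a mild condition on the prior, the credible interval for any nonzero linear combination of branch lengths is asymptotically shorter than its full-likelihood counterpart and covers at less than the nominal rate. Third, we bound the size of this effect from below and find its exact limit on trees with long branches, which shows that the information inequality is sharp.

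**Keywords:** phylogenomics · pseudo-likelihood · multispecies coalescent · Fisher information · credible intervals.

## 1 Introduction

Gene trees from different parts of a genome often disagree because of incomplete lineage sorting. The multispecies coalescent (MSC) models this disagreement and assigns a probability to every gene tree topology [3,10]. These probabilities are expensive to compute. Liu *et al.* [6] therefore proposed a pseudo-likelihood that treats the rooted triples of a gene tree as independent.

Sapoval *et al.* [12] recently used this pseudo-likelihood for Bayesian inference. They gave a Bernstein–von Mises (BvM) theorem under misspecification and reported large speedups. They also found that 95% credible intervals for branch lengths had median coverage of about 0.8 on five taxa and about 0.66 on ten. They noted that their theory permits both overcoverage and undercoverage, although only the latter appeared in their experiments. This raises a question: is there any species tree, and any branch of it, for which the pseudo-posterior is too cautious?

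The general theory of composite likelihoods does not decide this. It expresses the limiting posterior and the sampling error through two matrices $H$ and $J$, and it supplies corrections when they differ [5,7,8,11]. Peng *et al.* [9] give related asymptotics for a site-pattern composite likelihood under the MSC. The closest result on the *sign* of the error that we know is due to Ribatet *et al.* [11, Appendix B]. They argue that $\operatorname{tr}(H^{-1}J)$ is at least the dimension in many applications, because the components tend to be positively correlated. That statement concerns an average over directions. Moreover, the triples of a gene tree can be negatively correlated.

We settle the question through an information inequality. On every binary species tree with at least four taxa and positive internal branch lengths, the triples together report strictly more Fisher information than the whole gene tree topology contains. To our knowledge, this is new. It resembles the subadditivity of squared Hellinger distance for Bayesian networks [2], but that result relies on a factorization of the joint law, which is not available for triples. From the inequality we deduce that credible intervals are asymptotically too short in every direction, and we then quantify the deficit.

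All of our coverage statements are limits as the number of gene trees grows, with the species tree fixed and the gene trees known without error. They concern branch lengths, not the posterior probabilities of topologies.

## 2 Methods and Theoretical Results

### 2.1 The pseudo-likelihood and three information matrices

Let $S$ be a rooted binary species tree on $N\ge3$ taxa, with one lineage sampled from each. For a non-root internal node $u$, let $\theta_u\in(0,\infty)$ be the length, in coalescent units, of the branch above $u$. We call this branch $u$ and write $\theta\in(0,\infty)^{N-2}$ for the vector of lengths. A rooted gene tree topology $G$ has MSC probability $P_\theta(G)$, which is positive and smooth in $\theta$ [3].

Index the rooted triples of $S$ by $j$. The internal branch of triple $j$ is a path in $S$, with incidence vector $a_j$ and length $b_j=a_j^\top\theta$. Let $X_j$ indicate that $G$ agrees with $S$ on this triple. Then $\mathbb E X_j=p(b_j)$, where we define

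$$p(b)=1-\tfrac23e^{-b},\qquad w(b)=\frac{1-p(b)}{p(b)}=\frac{2}{3e^b-2}.$$

The function $w$ is decreasing and satisfies

$$w(0)=2,\qquad w'=-w-w^2,\qquad w(b)\ge\tfrac23e^{-b}.\tag{1}$$

Up to terms free of $\theta$, the log-pseudo-likelihood of one gene tree is

$$\ell(\theta;G)=\sum_j\big[X_j\log p(b_j)-(1-X_j)b_j\big].$$

Its score is $U=\sum_j\big(X_j/p(b_j)-1\big)a_j$. The full score is $W=\nabla\log P_\theta(G)$. We compare

$$\mathcal I=\mathbb E[WW^\top],\qquad H=-\mathbb E[\nabla^2\ell]=\sum_jw(b_j)\,a_ja_j^\top,\qquad J=\mathbb E[UU^\top].$$

Here $\mathcal I$ is the Fisher information of $G$, and the $j$th summand of $H$ is the Fisher information of triple $j$. Each branch is the entire path of some triple, so $H$ is positive definite. We write $\prec$ and $\preceq$ for the strict and weak positive definite orders.

### 2.2 Posterior distributions and credible intervals

Given $M$ independent gene trees, the *pseudo-posterior* is proportional to the prior times $\exp\sum_i\ell(\theta;G_i)$. The *full posterior* uses $\prod_iP_\theta(G_i)$ instead. As in the BvM theorem of [12], we fix the true topology. That theorem is stated for the $\binom N3$ triple lengths. We work with the $N-2$ branch lengths, which are the parameters that a tree sampler updates.

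We assume the following.

**(A)** The prior has a probability density on $(0,\infty)^{N-2}$ that is continuous and positive at the true $\theta$.

For $\xi\neq0$, a *credible interval* for $\xi^\top\theta$ is either the equal-tailed interval or a shortest interval of posterior probability $1-\eta$, where $0<\eta<1$. Let $\Phi$ be the standard normal distribution function and let $q=\Phi^{-1}(1-\eta/2)$. At the true $\theta$, define

$$\kappa_\xi=\frac{\xi^\top\mathcal I^{-1}\xi}{\xi^\top H^{-1}\xi},\qquad \rho_\xi=\frac{\xi^\top H^{-1}JH^{-1}\xi}{\xi^\top H^{-1}\xi}.$$

We write $\kappa_u$ and $\rho_u$ when $\xi^\top\theta=\theta_u$.

### 2.3 Theoretical results

All proofs are in Appendix A. Our main result orders the three matrices. For $N=3$ they coincide.

**Theorem 1 (Information inequality).** *For every rooted binary species tree on $N\ge4$ taxa and every $\theta\in(0,\infty)^{N-2}$,*

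$$\mathcal I\prec H\prec J,\qquad\text{and}\qquad H^{-1}\prec\mathcal I^{-1}\preceq H^{-1}JH^{-1}.$$

*Remark 1.* The last inequality is the classical bound for unbiased estimating functions [4,5]. The new content is $\mathcal I\prec H$, and it has no analogue for general composite likelihoods. For example, two unit-variance normal observations with a common mean and correlation $-1/2$ give $\mathcal I=4$, $H=2$ and $J=1$. Negative correlation also occurs under the MSC. On the tree $(((A,B),C),D)$, as both internal lengths tend to zero, the triples $AB|C$ and $AC|D$ each have probability $1/3$, but their joint probability is $1/18$.

*Remark 2.* The proof reproduces a change in branch lengths by changing the merger rates of individual pairs of lineages. This is in the spirit of Bismut's integration by parts for jump processes [1]. We choose the rates so that the information summed over triples of *surviving lineages* pays for the change at every instant. What is left over is an explicit sum of squares.

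**Theorem 2 (Overconfidence in every direction).** *Let $N\ge4$, suppose that Assumption A holds, and fix $\xi\ne0$. Then $1<\kappa_\xi\le\rho_\xi$, and the following hold as $M\to\infty$.*

*(a) The length of the pseudo-posterior credible interval for $\xi^\top\theta$, divided by that of the full-posterior interval, converges in probability to $\kappa_\xi^{-1/2}<1$.*

*(b) The coverage of the pseudo-posterior interval converges to*

$$2\Phi\big(q/\sqrt{\rho_\xi}\big)-1<1-\eta.$$

*Remark 3.* A better point estimate cannot repair the interval. By the convolution theorem [13, Theorem 8.8], the rescaled error of any regular estimator based on gene tree topologies is asymptotically $\mathcal N(0,\xi^\top\mathcal I^{-1}\xi)$ plus independent noise. An interval of the same length centered at such an estimator therefore has limiting coverage at most $2\Phi(q/\sqrt{\kappa_\xi})-1<1-\eta$.

We next measure the effect on a single branch $u$. Let $A$ and $B$ be the clades of the two children of $u$, and let $C$ be the clade of its sibling. For a taxon $t\notin A\cup B\cup C$, let $\lambda_t$ be the length of the path from the parent of $u$ to the most recent common ancestor (MRCA) of $u$ and $t$. Put

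$$n_u=|A||B||C|,\qquad m_u=\sum_{t\notin A\cup B\cup C}e^{-\lambda_t}.$$

**Theorem 3 (Size of the effect).** *(a) For every $\theta$ and every branch $u$,*

$$\kappa_u\ge\tfrac1{50}\min(1,\theta_u)^3\big(n_u+\tfrac23m_u\big).$$

*(b) If the topology is fixed and $\min_v\theta_v\to\infty$, then $\rho_u\to n_u$.*

*Remark 4.* The cherry of a caterpillar tree has $n_u=1$. Hence, for every $N\ge4$, neither $\mathcal I\prec H$ nor $H\prec J$ can be improved by a constant factor uniformly over species trees.

**Corollary 1 (Trees of bounded height).** *If every internal node is within distance $h$ of the root, then*

$$\kappa_u\ge\tfrac1{75}\min(1,\theta_u)^3e^{-h}(N-2).$$

*For fixed $h$ and $\eta$, the limiting coverage in Theorem 2 is therefore $O(N^{-1/2})$ for branches whose lengths are bounded away from zero.*

## 3 Comparison with Reported Simulations

We ran no new simulations, but Theorems 2 and 3(b) give numbers that can be set beside those of [12]. Table 1 lists the limiting coverage of 95% intervals on five-taxon trees with long branches.

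**Table 1.** Coverage as $M\to\infty$ and then $\min_v\theta_v\to\infty$.

| Species tree | Values of $n_u$ | Coverage by branch | Mean |
|---|---|---|---|
| $((((A,B),C),D),E)$ | 1, 2, 3 | 0.950, 0.834, 0.742 | 0.84 |
| $(((A,B),(C,D)),E)$ | 2, 2, 4 | 0.834, 0.834, 0.673 | 0.78 |
| $(((A,B),C),(D,E))$ | 1, 3, 4 | 0.950, 0.742, 0.673 | 0.79 |

The five-taxon medians reported in [12] range from 0.762 to 0.818. The agreement is only indicative, since those experiments used finite branch lengths and finitely many gene trees.

Sapoval *et al.* also found that the centered log posterior values of the two samplers have similar distributions. This is compatible with Theorem 2(a). For any nondegenerate normal law in dimension $n$, the centered log density of a draw is distributed as $(n-\chi_n^2)/2$. That comparison therefore does not detect a difference in covariance between two normal posteriors.

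## 4 Discussion

The undercoverage seen in [12] is not a peculiarity of the simulated trees. With enough error-free gene trees, it occurs on every branch of every binary species tree with at least four taxa and positive internal lengths.

The results also bear on how to correct it. Raising the pseudo-likelihood to a power divides the limiting posterior covariance by that power, so a calibrating power must be below one. On a tree with long branches, branch $u$ needs a power close to $1/n_u$. No single power can then calibrate two branches with different values of $n_u$. This favors direction-dependent corrections, such as the curvature adjustment of [11].

Two questions remain open. One is whether Theorem 1 has a global form: is the Kullback–Leibler divergence between two MSC topology distributions at most the sum of the divergences of their triples? The other is whether overconfidence is also universal for quartet pseudo-likelihoods and for phylogenetic networks. Our proof uses rooted triples and the tree structure, and does not cover either case.

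## References

1. Bismut, J.-M.: Calcul des variations stochastique et processus de sauts. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **63**, 147–235 (1983)
2. Daskalakis, C., Pan, Q.: Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In: *Conference on Learning Theory* (2017)
3. Degnan, J.H., Salter, L.A.: Gene tree distributions under the coalescent process. *Evolution* **59**, 24–37 (2005)
4. Godambe, V.P.: An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics* **31**, 1208–1211 (1960)
5. Lindsay, B.G.: Composite likelihood methods. *Contemporary Mathematics* **80**, 221–239 (1988)
6. Liu, L., Yu, L., Edwards, S.V.: A maximum pseudo-likelihood approach for estimating species trees under the coalescent model. *BMC Evolutionary Biology* **10**, 302 (2010)
7. Miller, J.W.: Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* **22** (2021); arXiv:1907.09611
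8. Pauli, F., Racugno, W., Ventura, L.: Bayesian composite marginal likelihoods. *Statistica Sinica* **21**, 149–164 (2011)
9. Peng, J., Swofford, D.L., Kubatko, L.: Estimation of speciation times under the multispecies coalescent. bioRxiv, doi:10.1101/681023 (2021)
10. Rannala, B., Yang, Z.: Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics* **164**, 1645–1656 (2003)
11. Ribatet, M., Cooley, D., Davison, A.C.: Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statistica Sinica* **22**, 813–845 (2012); arXiv:0911.5357
12. Sapoval, N., Liu, Z., Tamiji, M., Li, M., Nakhleh, L.: Theoretical and empirical performance of pseudo-likelihood-based Bayesian inference of species trees under the multispecies coalescent. Manuscript
13. van der Vaart, A.W.: *Asymptotic Statistics*. Cambridge University Press (1998)

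## A Proofs of Theoretical Results

### A.1 A sequential form of the coalescent

Order the internal nodes so that each follows all of its descendants. The root $r$ comes last. We run the populations one after another on a single clock $s$. Population $u$ runs for time $\theta_u$, and the root population runs forever.

The state $\sigma_s$ is a forest of rooted topologies, called *lineages*, whose leaf sets partition the taxa. It starts as $N$ singletons. While $u$ runs, a lineage is *active* if its taxa descend from $u$, and each pair of active lineages merges at rate one. The final lineage is $G$, which has law $P_\theta$.

Let $k$ be the number of active lineages. Unless stated otherwise, $\pi$ and $\pi'$ range over pairs of active lineages, and inner products and norms are sums over these pairs. We write $\pi\sim\pi'$ if the pairs share exactly one lineage, and $\pi\perp\pi'$ if they share none. The forest obtained by merging $\pi$ is $\sigma^\pi$. The generator during the run of $u$ is

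$$\mathcal L_uf(\sigma)=\sum_\pi\big[f(\sigma^\pi)-f(\sigma)\big].$$

For a real function $F$ of the topology, let $f_s(\sigma)$ be the expectation of $F(G)$ when the process is started from $\sigma$ at time $s$. Then $\partial_sf_s=-\mathcal L_uf_s$. Put

$$d_\pi(s)=f_s(\sigma_s^\pi)-f_s(\sigma_s),\qquad \delta_u=\frac{\partial\,\mathbb EF}{\partial\theta_u},\qquad\delta_r=0.$$

The expectation $\mathbb EF$ depends on $\theta_u$ only through a matrix factor $e^{\theta_u\mathcal L_u}$, which commutes with $\mathcal L_u$. Hence

$$\delta_u=\mathbb E\sum_\pi d_\pi(s)\qquad\text{at every time $s$ in the run of $u$, including its endpoints.}\tag{2}$$

This also holds for $u=r$, because $\mathcal L_rf_s=0$ during that run.

The *drift* of a process is its time derivative between mergers plus the sum of its jumps over all possible mergers. The processes whose drifts we compute are bounded and vanish once a single lineage remains. That takes finite expected time, so their expected increments are the expected integrals of their drifts.

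**Lemma 1.** *Let $z\in\mathbb R^{N-2}$, and let $\psi_\pi(s)$ be bounded and predictable. Suppose that, for every $F$,*

$$\mathbb E\int_0^\infty\langle\psi,d\rangle\,ds=z^\top\nabla\,\mathbb EF.\tag{3}$$

*Then $z^\top\mathcal Iz\le\mathbb E\int_0^\infty\|\psi\|^2ds$.*

*Proof.* Let $V$ be the sum of $\psi_\pi(s)$ over the mergers $(\pi,s)$ that occur, minus $\int_0^\infty\sum_\pi\psi_\pi\,ds$. The martingale $f_s(\sigma_s)$ jumps by $d_\pi$ when $\pi$ merges, and it ends at $F(G)$. The isometry for compensated jump martingales gives

$$\mathbb EV^2=\mathbb E\int\|\psi\|^2ds,\qquad \mathbb E[VF]=\mathbb E\int\langle\psi,d\rangle\,ds.$$

Take $F=z^\top W$, with $W$ held at the given $\theta$. Since $\nabla\mathbb EF=\mathbb E[WF]$, condition (3) gives $\mathbb E[VF]=z^\top\mathcal Iz=\mathbb EF^2$. The Cauchy–Schwarz inequality now gives $\mathbb EF^2\le\mathbb EV^2$. ∎

### A.2 The perturbation of merger rates

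Fix $z$. Define $\gamma_r=0$, and $\gamma_u=\gamma_v+z_u$ when $v$ is the parent of $u$. Every pair of lineages $P,Q$ will carry a real *label* $g_{PQ}$. Initially, the label of two taxa is the value of $\gamma$ at their MRCA.

Suppose that $u$ is running and $D$ is an inactive lineage. No ancestor of $u$ has run yet, so all taxa of $D$ have the same MRCA with $u$. Call it $v(D)$. Let $b_D(s)$ be the time left in the run of $u$ plus the length of the path from the parent of $u$ to $v(D)$. Put $g_D=\gamma_{v(D)}$ and $w_D=w(b_D)$, and define

$$\alpha_\pi=\sum_{D\text{ inactive}}w_D\,(g_\pi-g_D),\qquad \beta_\pi=\sum_{\pi'\sim\pi}(g_\pi-g_{\pi'}),\qquad\psi=\alpha+\beta.$$

Labels change only by the following two rules.

* **(R1)** Between mergers, $\dot g_\pi=-\alpha_\pi$ for each active pair $\pi$.
* **(R2)** When $\pi$ merges, the new lineage receives the label $g_\pi$ with every other active lineage, and the label $g_D$ with every inactive $D$.

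These rules preserve the following property:

$$\text{two lineages whose MRCA $v$ has not yet started to run have label }\gamma_v.\tag{4}$$

In particular, $g_{PD}=g_D$ for $P$ active and $D$ inactive. All labels stay in $[\min\gamma,\max\gamma]$, so $\psi$ is bounded. We use its left-continuous version in Lemma 1.

**Lemma 2.** *This $\psi$ satisfies (3).*

*Proof.* We first compute the drift of $Z=\sum_\pi g_\pi d_\pi$ during the run of $u$. Write $f=f_s$, $\sigma=\sigma_s$ and $\mathcal L=\mathcal L_u$, and let $Z^\pi$ be the value of $Z$ after $\pi$ merges. By (R1) and the equation for $f_s$, the drift is

$$-\langle\alpha,d\rangle+\sum_\pi\big[Z^\pi-g_\pi\mathcal Lf(\sigma^\pi)\big]+\sum_\pi\big[g_\pi\mathcal Lf(\sigma)-Z\big].\tag{5}$$

By (R2), the pairs that contain the new lineage cancel in the first bracket. Thus

$$Z^\pi-g_\pi\mathcal Lf(\sigma^\pi)=\sum_{\pi'\perp\pi}(g_{\pi'}-g_\pi)\big[f(\sigma^{\pi\pi'})-f(\sigma)-d_\pi\big].$$

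Disjoint mergers give the same forest in either order. So the terms $f(\sigma^{\pi\pi'})-f(\sigma)$ cancel by antisymmetry when we sum over $\pi$. The two sums in (5) therefore equal

$$\sum_\pi d_\pi\sum_{\pi'\perp\pi}(g_\pi-g_{\pi'})\qquad\text{and}\qquad-\sum_\pi d_\pi\sum_{\pi'}(g_\pi-g_{\pi'}).$$

They add up to $-\langle\beta,d\rangle$, so the drift of $Z$ is $-\langle\psi,d\rangle$.

Let $Z_u^-$ and $Z_u^+$ be the expectations of $Z$ at the start and end of the run of $u$, with $Z_r^+=0$. We have shown that

$$\mathbb E\int_0^\infty\langle\psi,d\rangle\,ds=\sum_u\,(Z_u^--Z_u^+).\tag{6}$$

Now consider the start of the run of $v$. By (4), pairs whose lineages come from different children of $v$ have label $\gamma_v$. At that time, therefore,

$$Z=\gamma_v\sum_\pi d_\pi+\sum_{u}\ \sum_{\pi\text{ from }u}(g_\pi-\gamma_v)\,d_\pi,$$

where $u$ ranges over the internal children of $v$.

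Between the end of $u$ and the start of $v$, only populations with clades disjoint from that of $u$ run. They leave a pair $\pi$ from $u$ and its label unchanged, and their mergers commute with merging $\pi$. So $d_\pi(s)$ is a martingale over this period. With (2), this gives

$$Z_v^-=\gamma_v\delta_v+\sum_u\,(Z_u^+-\gamma_v\delta_u).$$

Substituting into (6), the terms $Z_u^+$ cancel. What remains is

$$\sum_{u\ne r}\big(\gamma_u-\gamma_{\mathrm{parent}(u)}\big)\delta_u=z^\top\nabla\mathbb EF.\qquad∎$$

**Lemma 3.** *We have $\mathbb E\int_0^\infty\|\psi\|^2ds\le z^\top Hz$. The inequality is strict if $N\ge4$ and $z\ne0$.*

*Proof.* Shorten each branch of $S$ by the time for which it has already run. For distinct lineages $P,Q,R$, choose one taxon from each, and let $b_{PQR}(s)$ be the internal length of that triple in the shortened tree. The choice does not matter, because each lineage lies in a clade whose internal branches now have length zero. Define

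$$K_{PQR}=\tfrac12w(b_{PQR})\big[(g_{PQ}-g_{PR})^2+(g_{PQ}-g_{QR})^2+(g_{PR}-g_{QR})^2\big],$$

and let $K(s)$ be the sum of $K_{PQR}$ over all triples of lineages.

At time zero, triple $j$ has two equal labels, and the third differs from them by $a_j^\top z$. Hence $K(0)=z^\top Hz$. The process $K$ does not jump when one run ends and the next begins, and it is eventually zero.

During the run of $u$, write $K=K_3+K_2+K_1+K_0$ according to the number of active lineages in a triple. Since $w(0)=2$,

$$K_3=\sum_{\{\pi,\pi'\}:\,\pi\sim\pi'}(g_\pi-g_{\pi'})^2,\qquad K_2=\sum_\pi\sum_Dw_D(g_\pi-g_D)^2,\qquad K_1=kK_*.$$

Here $K_*=\sum_{\{D,D'\}}K_{PDD'}$ is a sum over pairs of inactive lineages, and it is the same for every active $P$. Both $K_*$ and $K_0$ are constant during the run. If $k=1$, then $\psi$ and the drift of $K$ vanish, so assume $k\ge2$.

*Change between mergers.* We have $\partial K/\partial g_\pi=2\psi_\pi$, and $\dot w_D=w_D+w_D^2$ by (1). Thus

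$$\dot K=-2\langle\psi,\alpha\rangle+K_2+\sum_\pi\sum_Dw_D^2(g_\pi-g_D)^2.\tag{7}$$

*Jumps of $K_1$.* Summed over all mergers, these give $-\binom k2K_*$.

*Jumps of $K_2$.* A given active pair is destroyed by $1+2(k-2)$ of the possible mergers. Its own merger creates $k-2$ pairs with its label. The jumps therefore sum to $-(k-1)K_2$.

*Jumps of $K_3$.* Let $L$ and $\bar L$ be the Laplacians of the graphs on active pairs defined by $\sim$ and $\perp$. Then $K_3=g^\top Lg$ and $\beta=Lg$. An active triple is destroyed by the $3(k-2)$ mergers that involve at least one of its lineages. For each $\pi'\perp\pi$, the merger of $\pi$ creates a triple with labels $g_\pi,g_\pi,g_{\pi'}$, which contributes $2(g_\pi-g_{\pi'})^2$. So the jumps sum to

$$-3(k-2)\,g^\top Lg+4\,g^\top\bar Lg.$$

In the graph defined by $\sim$, every vertex has degree $2(k-2)$. Adjacent vertices have $k-2$ common neighbors, and nonadjacent vertices have four. Hence $L^2$ and $3(k-2)L-4\bar L$ have the same off-diagonal entries. Both have zero row sums, so they are equal. The jumps of $K_3$ thus sum to $-\|\beta\|^2$.

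*Total drift.* Add these three contributions to (7), and use

$$\|\psi\|^2-2\langle\psi,\alpha\rangle-\|\beta\|^2=-\|\alpha\|^2.$$

After expanding $\|\alpha\|^2$, we find that the drift of $K$ is $-\|\psi\|^2-\Lambda$, where

$$\Lambda=(k-2)K_2+\sum_\pi\sum_{\{D,D'\}}\Big[2w_Dw_{D'}(g_\pi-g_D)(g_\pi-g_{D'})+K_{PDD'}\Big].\tag{8}$$

Set $\Lambda=0$ when $k=1$. Integrating gives

$$z^\top Hz-\mathbb E\int_0^\infty\|\psi\|^2ds=\mathbb E\int_0^\infty\Lambda\,ds.$$

*Sign of $\Lambda$.* Consider one bracket in (8), and put $x=g_\pi-g_D$ and $y=g_\pi-g_{D'}$. If $v(D)=v(D')$, then $x=y$ and the bracket equals $2w_D^2x^2+K_{PDD'}\ge0$.

Otherwise, suppose that $v(D)$ lies below $v(D')$. By (4) we have $g_{DD'}=g_{D'}$, so $K_{PDD'}=w(b_{D'}-b_D)(x-y)^2$. The bracket then equals

$$\tfrac12w_Dw_{D'}(x+y)^2+\Big[w(b_{D'}-b_D)-\tfrac12w_Dw_{D'}\Big](x-y)^2.$$

Since $w_D\le2$ and $w_{D'}\le w(b_{D'}-b_D)$, the second coefficient is nonnegative, and it is positive when $b_D>0$. This proves $\Lambda\ge0$.

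*Strictness.* At time zero the active lineages form a cherry $\pi$. The other $N-2\ge2$ taxa are inactive singletons, each with $b_D>0$. If $\Lambda(0)=0$, then in both cases above we get $g_\pi=g_D=g_{D'}=g_{DD'}$ for every pair $D,D'$. All initial labels are then equal, so $\gamma$ is constant and $z=0$.

Thus $z\ne0$ implies $\Lambda(0)>0$. Near time zero and before the first merger, $\Lambda$ is deterministic and continuous. Its expected integral is therefore positive. ∎

### A.3 Proofs of the main results

*Proof (of Theorem 1).* Lemmas 1–3 give $\mathcal I\prec H$.

Since $\mathbb E[X_jW]=\nabla p(b_j)=(1-p(b_j))a_j$ and $\mathbb EW=0$, we have $\mathbb E[UW^\top]=H$. If $z^\top\mathcal Iz=0$, then $z^\top W=0$ almost surely, so $Hz=0$ and $z=0$. Hence $\mathcal I$ is invertible, and $H^{-1}\prec\mathcal I^{-1}$.

The covariance matrix of $U-H\mathcal I^{-1}W$ is $J-H\mathcal I^{-1}H$. It follows that

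$$J\succeq H\mathcal I^{-1}H\succ H\qquad\text{and}\qquad H^{-1}JH^{-1}\succeq\mathcal I^{-1}.\qquad∎$$

*Proof (of Theorem 2).* Theorem 1 gives $1<\kappa_\xi\le\rho_\xi$. Write $\theta^0$ for the true parameter. We use the following result of Miller [7, Theorem 5].

> Let $\phi_M\to\phi$ pointwise. Suppose that the $\phi_M$ have continuous, uniformly bounded third derivatives on a bounded open neighborhood of $\theta^0$, and that $\nabla^2\phi(\theta^0)\succ0$. Suppose that this neighborhood contains a compact neighborhood $\mathcal C$ of $\theta^0$ such that $\phi>\phi(\theta^0)$ on $\mathcal C\setminus\{\theta^0\}$ and $\liminf_M\inf_{\theta\notin\mathcal C}\phi_M(\theta)>\phi(\theta^0)$. Let the prior satisfy Assumption A. Then there are points $\hat\theta_M\to\theta^0$, stationary for $\phi_M$ when $M$ is large, with the following property. Under the density proportional to the prior times $e^{-M\phi_M}$, the law of $\sqrt M(\theta-\hat\theta_M)$ converges in total variation to $\mathcal N(0,[\nabla^2\phi(\theta^0)]^{-1})$.

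For the full posterior, let $\phi_M(\theta)$ be the Kullback–Leibler divergence of the empirical topology distribution from $P_\theta$. For the pseudo-posterior, let it be the sum of the corresponding divergences over triples. These choices differ from the negative average log-likelihood and log-pseudo-likelihood only by terms free of $\theta$.

There are finitely many topologies, and their empirical frequencies converge almost surely. So the convergence and smoothness conditions hold almost surely, with $\phi(\theta^0)=0$. The limiting Hessians are $\mathcal I$ and $H$, respectively.

For each $u$, choose a triple $j$ whose path is exactly $u$, and let $\bar X_j$ be its empirical concordance frequency. In both cases, Pinsker's inequality gives

$$\phi_M(\theta)\ge2\big(\bar X_j-p(\theta_u)\big)^2.$$

Since $\bar X_j\to p(\theta^0_u)$ and $p$ is strictly increasing, both separation conditions hold.

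A nondegenerate normal law has unique quantiles and a unique shortest interval of each probability. Convergence in total variation therefore implies that either kind of pseudo-posterior interval has endpoints

$$\xi^\top\hat\theta_M\pm M^{-1/2}\Big(q\sqrt{\xi^\top H^{-1}\xi}+o_P(1)\Big).$$

The same holds for the full posterior, with its own center and with $\mathcal I$ in place of $H$. This proves (a).

For the pseudo-likelihood, a Taylor expansion of $\nabla\phi_M(\hat\theta_M)=0$ gives

$$\sqrt M(\hat\theta_M-\theta^0)=H^{-1}M^{-1/2}\sum_{i=1}^MU(G_i)+o_P(1).$$

The right side converges in law to $\mathcal N(0,H^{-1}JH^{-1})$. Combining this with the endpoints above proves (b). ∎

*Proof (of Theorem 3).* (a) We bound $(H^{-1})_{uu}$ and $\mathcal I_{uu}$ from above.

Exactly $n_u$ triples have path $u$. Fix $t_1\in A$, $t_2\in B$ and $t_3\in C$. Each outside taxon $t$ gives three further triples: $t_1t_2|t$, $t_1t_3|t$ and $t_2t_3|t$. Let $x_t$ be the sum of the entries of $z$ along the path that defines $\lambda_t$. Keeping only these triples and using (1),

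$$z^\top Hz\ge\tfrac23e^{-\theta_u}\Big(n_uz_u^2+\sum_te^{-\lambda_t}\big[(z_u+x_t)^2+2x_t^2\big]\Big)\ge\tfrac23e^{-\theta_u}\big(n_u+\tfrac23m_u\big)z_u^2.$$

This holds for all $z$, so

$$1/(H^{-1})_{uu}\ge\tfrac23e^{-\theta_u}\big(n_u+\tfrac23m_u\big).\tag{9}$$

Next, let $y(\tau)=\mathbb E\binom k2$ after population $u$ has run for time $\tau$. A merger lowers $\binom k2$ by $k-1$, and $k-1\ge\max\{1,\binom k2^{1/2}\}$ when $k\ge2$. Jensen's inequality therefore gives $y'\le-\max(y,y^{3/2})$. It follows that $y\le\bar y$, where

$$\bar y(\tau)=4/\tau^2\quad(\tau\le2),\qquad\bar y(\tau)=e^{2-\tau}\quad(\tau\ge2).$$

Put $\Gamma=\int_0^{\theta_u}d\tau/\bar y(\tau)$. Take $\psi_\pi=1/(\Gamma\bar y(\tau))$ during the run of $u$, and $\psi_\pi=0$ at other times. By (2), condition (3) holds with $z$ the $u$th unit vector. Lemma 1 then gives $\mathcal I_{uu}\le1/\Gamma$, so

$$(\mathcal I^{-1})_{uu}\ge1/\mathcal I_{uu}\ge\Gamma.$$

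We have $\Gamma=\theta_u^3/12$ for $\theta_u\le2$, and $\Gamma=e^{\theta_u-2}-\tfrac13$ for $\theta_u\ge2$. In both cases,

$$\tfrac23e^{-\theta_u}\Gamma\ge\frac{\min(1,\theta_u)^3}{18e}.$$

Since $18e<50$, combining this with (9) proves (a).

(b) Put $\varepsilon_u=\frac23e^{-\theta_u}$ and $Y_j=1-X_j$. Since $\mathbb EY_j=\frac23e^{-b_j}$ and $p(b_j)\to1$,

$$H_{uu}=(n_u+o(1))\,\varepsilon_u,\qquad H_{uv}=O(\varepsilon_u\varepsilon_v)\quad(u\ne v).$$

Let $E_u$ be the event that more than one lineage leaves population $u$. Conditionally on all earlier runs, it has probability at most $\binom N2e^{-\theta_u}$. Hence $\mathbb P(E_u\cap E_v)=O(\varepsilon_u\varepsilon_v)$ for $u\ne v$. If the path of triple $j$ contains $u$, then $Y_j\le\mathbf 1_{E_u}$. Since

$$U_u=-\sum_{j:\,u\text{ lies on the path of }j}\frac{Y_j-\mathbb EY_j}{p(b_j)},$$

we obtain $J_{uv}=O(\varepsilon_u\varepsilon_v)$ for $u\ne v$.

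Now consider $J_{uu}$. A triple whose path strictly contains $u$ has $\mathbb EY_j=o(\varepsilon_u)$. Each of the $n_u$ triples with path exactly $u$ has $\mathbb EY_j=\varepsilon_u$. Their indicators coincide unless $E_u\cap E_v$ occurs for some internal child or sibling $v$ of $u$, and this has probability $o(\varepsilon_u)$. Thus

$$J_{uu}=(n_u^2+o(1))\,\varepsilon_u.$$

Divide the $(u,v)$ entries of $H$ and $J$ by $\sqrt{\varepsilon_u\varepsilon_v}$. This rescaling does not change $\rho_u$. The rescaled matrices converge to $\operatorname{diag}(n_u)$ and $\operatorname{diag}(n_u^2)$, so $\rho_u\to n_u$. ∎

*Proof (of Corollary 1).* We have $n_u\ge|A|+|B|+|C|-2$ and $m_u\ge e^{-h}(N-|A|-|B|-|C|)$. Hence

$$n_u+\tfrac23m_u\ge\tfrac23e^{-h}(N-2),$$

and Theorem 3(a) gives the bound on $\kappa_u$. The coverage bound follows from

$$2\Phi(q/\sqrt{\rho_u})-1\le q/\sqrt{\rho_u}\le q/\sqrt{\kappa_u}.\qquad∎$$
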